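# How Often Must Gradient Descent Miss a Rate Beyond the Anytime Barrier?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p=\log_2(1+\sqrt2)$. On smooth convex functions, gradient descent with predetermined stepsizes attains worst-case error $O(n^{-p})$ at a known horizon, but no infinite schedule attains $o(n^{-2p/(p+1)})$ at all horizons. Existing proofs of this barrier show only that infinitely many horizons are slow. We determine how many must be slow. For $2p/(p+1)<\beta<p$, the number of horizons $n\le N$ at which a nonnegative schedule misses the rate $n^{-\beta}$ has optimal growth exponent $1-\frac{p-\beta}{p(p-1)}$. The optimal exponent thus jumps from $0$ to $p/(p+1)\approx0.56$ at the barrier, and this jump persists when negative stepsizes are allowed. We also prove that, among all real infinite schedules, the average of the worst-case errors over $N<n\le2N$ has optimal exponent $2-1/p\approx1.2136$.

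## 1 Introduction

**Gradient descent (GD)** with an infinite schedule $h=(h_k)_{k\ge1}$, chosen before the objective is seen, computes
$$x_k=x_{k-1}-h_k\nabla f(x_{k-1}).$$
We normalize the smoothness constant to $1$. The worst-case error at horizon $n$ is
$$R_n:=\sup\frac{f(x_n)-f(x^\star)}{\frac12\|x_0-x^\star\|^2},$$
where the supremum runs over all dimensions, convex $1$-smooth functions $f$, minimizers $x^\star$, and starting points $x_0\ne x^\star$. Throughout,
$$\rho:=1+\sqrt2,\qquad p:=\log_2\rho\approx1.2716,\qquad \nu:=1/p,\qquad p_{\rm any}:=\frac{2p}{p+1}\approx1.1195 .$$

The silver schedule gives $R_n=O(n^{-p})$ at selected horizons [AP25]. Ye and Liu [YL26a] proved that no infinite schedule has $R_n=o(n^{-1.2408})$, which separates the anytime and non-anytime settings. Both optimal exponents have since been identified: they are $p$ at a known horizon and $p_{\rm any}$ at all horizons [ZLDC25, YL26b, JH26].

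These results say little about the extent of the separation. The proof in [YL26a] examines horizons at which the last stepsize is the largest so far. It leaves open whether a schedule could run at nearly the silver rate except at, say, $\log N$ of its first $N$ horizons. The concluding remarks of [YL26a] ask what can be gained from coupling several horizons, or from a multi-step version of the terminal-step estimate. The exponent $p_{\rm any}$ can no longer be improved. We use these two ideas instead to count the slow horizons, and we construct schedules that match the count.

### 1.1 Contribution

We measure the set of horizons that miss the rate $n^{-\gamma}$ by
$$\operatorname{ex}_\gamma(h):=\limsup_{N\to\infty}\frac{\log\bigl(1+\#\{n\le N:R_n>n^{-\gamma}\}\bigr)}{\log N}.$$
Our main theorem gives the cost, at each error level, of beating the anytime rate even occasionally.

**Theorem 1.1.** *Fix $\beta\in(p_{\rm any},p)$ and put*
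$$\kappa:=\frac{p-\beta}{p-1}\in(0,\beta/2),\qquad \theta(\gamma):=\kappa+\frac{\gamma-2\kappa}{p}.$$

*(i) If a nonnegative schedule satisfies $R_n\le n^{-\beta}$ for infinitely many $n$, then $\operatorname{ex}_\gamma(h)\ge\theta(\gamma)$ for every $\gamma\in(2\kappa,\beta]$.*

*(ii) For every $\varepsilon>0$, there is a positive schedule with $R_n=O(n^{-2\kappa+\varepsilon})$ and with $\operatorname{ex}_\gamma(h)\le\theta(\gamma)+\varepsilon$ for all $\gamma\in(2\kappa,\beta]$ simultaneously.*

Since $\theta(\beta)=1-\kappa/p<1$, for small $\varepsilon$ the schedule in (ii) has $R_n\le n^{-\beta}$ on a set of density one. In particular, it satisfies the hypothesis of (i).

**Theorem 1.2.** *The infimum of $\operatorname{ex}_\beta(h)$ over nonnegative schedules equals*
$$0\quad\text{for }\beta<p_{\rm any},\qquad\qquad 1-\frac{p-\beta}{p(p-1)}\quad\text{for }p_{\rm any}<\beta<p .$$
*In the second range, every real schedule satisfies $\operatorname{ex}_\beta(h)\ge\beta/2$.*

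Our last theorem concerns the power means $\overline R_r(N):=\bigl(\frac1N\sum_{N<n\le2N}R_n^r\bigr)^{1/r}$.

**Theorem 1.3.** *Fix $r>1/p$ and put*
$$\beta_r:=\frac{2pr-1}{(p+1)r-1}.$$
*There is $c_r>0$ such that every real schedule satisfies $\overline R_r(N)\ge c_rN^{-\beta_r}$ for infinitely many $N$. For every $\varepsilon>0$, some positive schedule satisfies $\overline R_r(N)=O(N^{-\beta_r+\varepsilon})$.*

We point out three consequences.

1. The barrier of [YL26a] is now quantitative. Every nonnegative schedule misses the rate $n^{-1.2408}$ at more than $N^{0.91}$ of its first $N$ horizons, for infinitely many $N$. Some positive schedule misses it at only $O(N^{0.92})$ of them.
2. Discarding a few horizons does not help. As $\beta\downarrow p_{\rm any}$, both lower bounds in Theorem 1.2 tend to $p/(p+1)=0.5597\ldots$. Allowing $N^{0.55}$ exceptions therefore leaves the anytime exponent unchanged, even with negative stepsizes.
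3. The exponents $\beta_r$ fill the interval $(p_{\rm any},p)$. The ordinary average has exponent $\beta_1=2-1/p\approx1.2136$.

Section 2 states the main lemmas and deduces the upper bounds. Section 3 proves Theorem 1.1(i), and Section 4 constructs the schedules. Appendix A proves the scalar inequalities, and Appendix B proves the lower bounds for real schedules.

### 1.2 Related Work

**Silver and composed schedules.** The silver rate for smooth convex functions is due to Altschuler and Parrilo [AP25]. Zhang and Jiang [ZJ24] and Grimmer, Shu and Wang [GSW24] developed rules for joining two schedules with a long step. We use their symmetric rule. Our addition is a way to choose the tree of joins that controls the intermediate errors.

**Anytime acceleration.** Kornowski and Shamir [KS24] posed the anytime problem. Zhang, Lee, Du and Chen [ZLDC25] obtained the exponent $p_{\rm any}$ by joining silver blocks of increasing length. Our schedules have the same outer structure but use different blocks.

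**Lower bounds for GD.** Ma and Chen [MC26] introduced hard functions adapted to a selection of long steps. The resulting exponent was improved in [YL26a] and [JCY26], and reached $p$ in [YL26b]. Jeong and Hong [JH26] obtained bounds that are sharp up to constants for real schedules. The record-time argument for anytime bounds comes from Tsai, Fatkhullin, Zhang and He [TFZH26]. The threshold $\gamma=2\kappa$ is implicit in its later versions, but to our knowledge the number of slow horizons and the exponents $\beta_r$ have not been determined before. We use two results from this literature without proof, stated as Facts 2.1 and B.2.

## 2 Technique overview

Write $h_{a:b}:=\sum_{k=a}^bh_k$. For checkpoints $0=t_0<t_1<\dots<t_q<t_{q+1}=n+1$, put
$$S_i:=h_{t_{i-1}+1:t_i-1},\qquad \ell_i:=t_i-t_{i-1}.$$
For nonnegative schedules, the standard Huber example [YL26a, Fact A.1] gives
$$R_n\ge(1+2h_{1:n})^{-1}.\tag{1}$$

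**Fact 2.1** ([YL26b, Lemma 2.4]). *For every $c>1$ there is $a\ge2$ such that, for every nonnegative schedule and all checkpoints with $h_{t_i}>2$,*
$$R_n\ge\frac1{4(1+S_{q+1})}\prod_{i=1}^q\left(\frac{h_{t_i}-2}{c(a+S_i)}\right)^2.\tag{2}$$

**From stepsize sums to elapsed time.** To count horizons we need a bound in terms of the $\ell_i$. We obtain one by inserting further checkpoints in each gap.

**Lemma 2.2.** *For every $P\in(p,2]$ there is $C\ge2$ such that, for every nonnegative schedule and any $q\ge1$ checkpoints with $h_{t_i}\ge4$,*
$$R_n\ge\frac1{C\ell_{q+1}^P}\prod_{i=1}^q\left(\frac{h_{t_i}}{C\ell_i^P}\right)^2.\tag{3}$$
*The bound also holds with $\ell_1^P$ replaced by $1+h_{1:t_1-1}$.*

Informally, this explains $\theta(\gamma)$. By (1), error $N^{-\beta}$ requires total stepsize about $N^\beta$. By (3), much of this total must come from at most about $N^\kappa$ steps. In the extremal case each of them raises the error to $N^{-2\kappa}$, and the error then needs $N^{(\gamma-2\kappa)/p}$ iterations to return to $N^{-\gamma}$. The middle factors in (3) prevent several long steps from sharing one recovery period.

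**Blocks with few large intermediate errors.** Assume $\min f=0$. To a point $x$ attach
$$g:=\nabla f(x),\qquad z:=x-g,\qquad \phi:=f(x)-\tfrac12\|g\|^2\ge0 .$$
Subscripts, bars and primes on $x$ carry over to $g,z,\phi$. The *weight* of a finite schedule is one plus the sum of its steps. Adapting [ZJ24], we call a schedule of weight $W$ *primitive* if, for every $f$, every start $x_0$ and every reference point $x'$, its final iterate $\bar x$ satisfies
$$\|\bar z-z'\|^2+2W(\bar\phi-\phi')+W^2\|\bar g\|^2\le\|x_0-z'\|^2.\tag{4}$$

**Lemma 2.3.** *For every $\varepsilon>0$ there is $C$ with the following property. For each $W\ge1$ there are a primitive positive schedule $B(W)$ of weight $W$ with $m$ steps, and numbers $e_0,\dots,e_m\ge0$, such that*
$$m+1\le CW^{\nu+\varepsilon},\qquad\sum_{j=0}^me_j^\nu\le CW^\varepsilon .$$
*Moreover, if GD takes a step $1+b$ with $b\ge W/\rho$ from a point $x$ and then $j$ steps of $B(W)$, the resulting point $\bar x$ satisfies*
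$$2f(\bar x)\le2\phi+b^2\|g\|^2e_j.\tag{5}$$

Silver blocks do not have this property. On $f(x)=x^2/2$, the first $j$ silver steps multiply $|x|$ by $\rho^{-s(j)}$, where $s(j)$ is the binary digit sum of $j$. For $W=\rho^k$ this forces $\sum_je_j^\nu\ge(5/4)^k$, a fixed power of $W$. We remove this loss by unbalancing the recursion where errors accumulate.

Joining the blocks gives the following schedule.

**Proposition 2.4.** *For every $\beta\in(p_{\rm any},p)$ and $\varepsilon>0$, there are a positive schedule and numbers $u_n\ge0$ such that $R_n\le\frac12n^{-\beta}+u_n$ for all large $n$, and*
$$u_n=O(n^{-2\kappa+\varepsilon}),\qquad\sum_{N<n\le2N}u_n^\nu=O\bigl(N^{\kappa(1-2\nu)+\varepsilon}\bigr).$$

**Completing the proofs of the upper bounds.** Let $N$ be large and $2\kappa<\gamma\le\beta$. If $n\in(N,2N]$ and $R_n>n^{-\gamma}$, then $u_n>\frac12(2N)^{-\gamma}$. By Markov's inequality, the number of such $n$ is
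$$O\bigl(N^{\gamma\nu+\kappa(1-2\nu)+\varepsilon}\bigr)=O\bigl(N^{\theta(\gamma)+\varepsilon}\bigr).$$
Summing over dyadic $N$ proves Theorem 1.1(ii).

For Theorem 1.3, take $\beta=\beta_r$, which is the solution of
$$\kappa(1-2r)=1-r\beta.\tag{6}$$
Writing $u_n^r=u_n^{r-\nu}u_n^\nu$ gives $\sum_{N<n\le2N}R_n^r=O(N^{1-r\beta+(r+1)\varepsilon})$, and $\varepsilon$ is arbitrary.

The formula in Theorem 1.2 follows from [ZLDC25] when $\beta<p_{\rm any}$. In the second range it is Theorem 1.1 with $\gamma=\beta$, because a schedule violating the hypothesis of part (i) has $\operatorname{ex}_\beta(h)=1$.

## 3 Proof of the Lower Bound

### 3.1 Choosing checkpoints inside a gap

Call a pair $c,P\ge1$ *compatible* if $\lambda^{1/P}+\mu^{1/P}\ge1$ whenever $\lambda,\mu>0$ and $\lambda+\mu+c\lambda\mu=1$. By Lemma A.1, every $P>p$ is compatible with some $c>1$.

Consider a row $w_0,b_1,w_1,\dots,b_m,w_m$ with $w_i>0$ and $b_i\ge0$. For $T\subseteq\{1,\dots,m\}$, deleting the entries $b_t$ with $t\in T$ cuts the row into pieces with sums $s_0,\dots,s_{|T|}$. Define
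$$\Gamma(T):=\frac{\prod_{t\in T}(b_t/c)}{s_0\cdots s_{|T|}}.$$
The next lemma uses the extremal argument of [JCY26, Lemma 3.2].

**Lemma 3.1.** *If $(c,P)$ is compatible, then $\max_T\Gamma(T)\ge\bigl(\sum_iw_i^{1/P}\bigr)^{-P}$.*

*Proof.* We induct on $m$; the case $m=0$ is an equality. Fix the $w_i$. The function $\max_T\Gamma(T)$ is positive and continuous in $b$. It tends to infinity with $\|b\|$: pass to a subsequence on which each coordinate is bounded or tends to infinity, and let $T$ collect the latter coordinates. We may therefore assume that $b$ minimizes this function. Call the maximizing sets $T$ *optimal*.

Adding an index $t$ that splits a piece into parts with sums $s_L,s_R$ multiplies $\Gamma$ by
$$\frac{b_t}c\left(\frac1{s_L}+\frac1{s_R}+\frac{b_t}{s_Ls_R}\right).$$
If $b_t>0$, this factor is nondecreasing in $T$, and it is strictly larger for nonempty $T$ than for $T=\varnothing$. Hence optimal sets satisfy
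$$\Gamma(T\cup T')\,\Gamma(T\cap T')\ge\Gamma(T)\,\Gamma(T'),$$
with strict inequality if they are nonempty and disjoint. It follows that two nonempty optimal sets meet in a nonempty optimal set.

If only $\varnothing$ were optimal, increasing $b_1$ slightly would lower the maximum. So there is a nonempty optimal set $T_0$ contained in all nonempty optimal sets. The variables $b_t$ with $t\in T_0$ enter the values of those sets only through their product. They enter $\Gamma(\varnothing)=1/W$ only through the row sum $W$.

If $\varnothing$ were not optimal, decreasing one of these variables would lower the maximum. Suppose next that $T_0$ contains two indices, with $b_t\ge b_{t'}$. For small $\eta>0$, replacing these entries by $b_t+\eta+\eta^3$ and $b_{t'}-\eta$ raises their sum and lowers their product. This again lowers the maximum.

Thus $\varnothing$ and some singleton $\{t\}$ are both optimal. If $s_L,s_R$ are the sums on the two sides of $b_t$, then $Wb_t=cs_Ls_R$. Compatibility, applied to $s_L/W$ and $s_R/W$, gives
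$$W^{1/P}\le s_L^{1/P}+s_R^{1/P}.$$
On sets containing $t$, the function $\Gamma$ factors over the two sides. The empty set is therefore optimal on each side. By induction, $s_L^{1/P}\le\sum_{i<t}w_i^{1/P}$ and $s_R^{1/P}\le\sum_{i\ge t}w_i^{1/P}$. ∎

### 3.2 The multi-step bound

*Proof of Lemma 2.2.* Choose $c>1$ compatible with $P$, and take $a$ from Fact 2.1. For the $i$th gap, form the row with $\ell_i$ entries $w_j=a$ and with $b_t=(h_t-2)_+$ for $t_{i-1}<t<t_i$. Since $a\ge2$, the sum of any piece is at least $a$ plus the sum of the stepsizes in that piece.

For each $i\le q$, add an optimal set $T$ of this row to the checkpoints. All its steps exceed $2$, because $\Gamma(T)>0$. Before squaring, the factors of (2) belonging to $T\cup\{t_i\}$ have product at least
$$\frac{h_{t_i}-2}{c}\,\Gamma(T)\ge\frac{h_{t_i}}{2ca\,\ell_i^P}.$$
If we add no checkpoints to the first gap, its factor is instead at least $h_{t_1}/(2ca(1+h_{1:t_1-1}))$.

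In the row of the last gap, increase the final entry by $Z:=\ell_{q+1}^P$ before choosing $T$. Since $1/(4s)\ge Z/(s+Z)^2$ for all $s>0$, this gap contributes to (2) a factor of at least
$$Z\,\Gamma(T)^2\ge(1+a^{1/P})^{-2P}\,\ell_{q+1}^{-P}.$$
Multiplying these estimates proves both versions of (3). ∎

### 3.3 Counting slow horizons

*Proof of Theorem 1.1(i).* Fix $P\in(p,2]$ so close to $p$ that $\kappa_P:=(P-\beta)/(P-1)$ satisfies $2\kappa_P<\gamma$. Let $C$ be as in Lemma 2.2.

**Step 1. Find a window containing half of the total stepsize.** By (1), $h_{1:n}\ge n^\beta/3$ for infinitely many $n$. Given such an $n$, let $2^{j-1}<n\le2^j$, and choose $i\in\{0,\dots,j\}$ to maximize $h_{1:2^i}/2^i$. The maximum is at least $2^{(j-1)(\beta-1)}/6$, so $i\to\infty$ as $n\to\infty$. Taking $N=2^{i-1}$, we obtain infinitely many $N$ with
$$S:=h_{1:2N}\ge N^\beta/3,\qquad h_{N+1:2N}\ge S/2.\tag{7}$$

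Fix a large such $N$ and put $\Lambda:=2(1+\log N)$. Since $\sum_{q\le N}1/q<\Lambda/2$, there is $q\le N$ such that the $q$th largest step in $(N,2N]$ is at least
$$A:=\frac S{q\Lambda}\ge4 .$$
Mark the indices of the $q$ largest steps in this window.

Call $n>N$ *slow* if $R_n>N^{-\gamma}$. Every slow horizon misses the rate $n^{-\gamma}$. If all horizons in $[2N,3N]$ are slow, we already have $N$ of them, which is more than required. Otherwise, fix a horizon $n^*\in[2N,3N]$ that is not slow.

**Step 2. Bound the number of marked steps.** Apply (3) at horizon $n^*$ with the marked checkpoints. Since $\ell_1+\dots+\ell_q\le2N$, the AM–GM inequality gives
$$1\ge R_{n^*}\ge\frac1{C(3N)^P}\left(\frac{Aq^P}{C(2N)^P}\right)^{2q}.$$
Thus either $4^q\le C(3N)^P$ or $Aq^P\le2C(2N)^P$. Because $A\ge N^\beta/(3q\Lambda)$, both cases imply
$$q\le N^{\kappa_P+o(1)}.\tag{8}$$

**Step 3. Charge a recovery period to each marked step.** Define $\ell_*$ by
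$$C\ell_*^P=N^\gamma\left(\frac A{CS}\right)^2=\frac{N^\gamma}{(Cq\Lambda)^2}.$$
By (8), $\ell_*\to\infty$. Also $C\ell_*^P\le A$, since $N^\gamma\le3S$, $A\le S$ and $C\ge2$.

Assign to each marked index $t$ the first horizon $n\ge t$ that is not slow, and group the marked indices by this horizon. Consider a group $t_1<\dots<t_j$ assigned to $n$. All horizons in $[t_1,n)$ are slow, and these intervals are disjoint for different groups. The second version of (3), together with $1+h_{1:t_1-1}\le S$, gives
$$1\ge N^\gamma R_n\ge\left(\frac{\ell_*}{\ell_{j+1}}\right)^P\prod_{i=2}^j\left(\frac{\ell_*}{\ell_i}\right)^{2P}.$$
By AM–GM with $2j-1$ factors,
$$2(n+1-t_1)\ge2\sum_{i=2}^j\ell_i+\ell_{j+1}\ge(2j-1)\ell_* .$$
Hence $n-t_1\ge j\ell_*/4$ once $\ell_*\ge4$. Summing over the groups, the number of slow horizons up to $3N$ is at least
$$\frac{q\ell_*}4=N^{\gamma/P-o(1)}q^{1-2/P}\ge N^{\kappa_P+(\gamma-2\kappa_P)/P-o(1)}.$$
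The last inequality uses (8) and $P\le2$. Letting $N\to\infty$ and then $P\downarrow p$ completes the proof. ∎

## 4 Matching Schedules

We use the smooth convex interpolation inequality [THG17]. In the notation of Section 2, it states that
$$\phi'\ge\phi+\langle g,z'-z\rangle\qquad\text{for all }x,x'.\tag{9}$$

### 4.1 Primitive schedules

Part (b) below is the joining rule of [ZJ24, GSW24]. We include a proof for the form (4).

**Lemma 4.1.**

*(a) Every schedule with steps in $[0,1]$, including the empty schedule, is primitive.*

*(b) Take primitive schedules of weights $a$ and $w$, and let $b>0$ satisfy $b(a+b+w)=aw$. Joining them with the step $1+b$ gives a primitive schedule of weight $a+b+w$.*

*(c) Suppose that GD takes a step $1+b\ge1$ from $x$ and then runs a primitive schedule of weight $w\ge1$, ending at $\bar x$. Then $2f(\bar x)\le2\phi+b^2\|g\|^2/w$. If $w\le b$, then also $w\|\bar g\|\le b\|g\|$.*

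*Proof.* (a) Let the schedule have $m$ steps. For $h_k\in[0,1]$, cocoercivity gives $\|g_k\|\le\|g_{k-1}\|$, and (9) gives
$$f(x_{k-1})-f(x_k)\ge h_k\langle g_k,g_{k-1}\rangle+\tfrac12\|g_k-g_{k-1}\|^2\ge\tfrac{h_k}2\bigl(\|g_{k-1}\|^2+\|g_k\|^2\bigr).$$
Hence $f(x_{k-1})\ge\phi_m+(\frac12+h_{k:m})\|g_m\|^2$. Expanding the square and using (9),
$$\begin{aligned}\|x_{k-1}-z'\|^2-\|x_k-z'\|^2&\ge2h_k\bigl(f(x_{k-1})-\phi'\bigr)+(h_k-h_k^2)\|g_{k-1}\|^2\\&\ge2h_k(\phi_m-\phi')+(2h_k+2h_kh_{k:m}-h_k^2)\|g_m\|^2 .\end{aligned}$$
Sum over $k$ and add $\|x_m-z'\|^2-\|z_m-z'\|^2\ge2(\phi_m-\phi')+\|g_m\|^2$. The coefficients of $\|g_m\|^2$ add up to $(1+h_{1:m})^2$, which proves (4).

(c) The primitive schedule starts at $z-bg$. By (4) and (9),
$$\|\bar z-z'\|^2+2w(\bar\phi-\phi')+2b(\phi-\phi')+w^2\|\bar g\|^2\le\|z-z'\|^2+b^2\|g\|^2.\tag{10}$$
Put $\Delta:=\phi-\bar\phi$ and $Q:=w^2\|\bar g\|^2-b^2\|g\|^2$. The choice $x'=x$ gives $Q\le2w\Delta-\|z-\bar z\|^2$, and the choice $x'=\bar x$ gives $Q\le\|z-\bar z\|^2-2b\Delta$. Therefore
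$$Q\le2w\Delta,\qquad Q\le(w-b)\Delta.\tag{11}$$
The first inequality and $w\ge1$ yield the bound on $2f(\bar x)=2\bar\phi+\|\bar g\|^2$. If $w\le b$, one of the two right-hand sides in (11) is nonpositive, so $Q\le0$.

(b) Let $x$ be the final iterate of the first schedule, and put $W:=a+b+w$. The equation for $b$ implies
$$b<w,\qquad(a-b)(w-b)=2b^2,\qquad(W+w)(w-b)=2w^2 .$$
The second inequality in (11) thus becomes
$$2(a+b)\Delta\ge(W^2-w^2)\|\bar g\|^2-(a^2-b^2)\|g\|^2 .$$
Add (10) to inequality (4) for the first schedule, and substitute this bound. The result is (4) with weight $W$. ∎

### 4.2 Tilted blocks

A *split* is a pair $\lambda,\mu>0$ with $\lambda+\mu+\lambda\mu=1$. By Lemma 4.1(b), primitive schedules of weights $\lambda W$ and $\mu W$ can be joined with the step $1+\lambda\mu W$ to give weight $W$. The silver schedule always uses $\lambda=\mu=1/\rho$. We use the following family, constructed in Appendix A.

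**Lemma 4.2.** *For every $\varepsilon\in(0,1)$ there are $\mu_0>0$ and splits $(\lambda(\delta),\mu(\delta))$, $\delta\in[0,1]$, such that $\lambda$ is nondecreasing, $\lambda(0)=1/\rho$, $\mu\ge\mu_0$, and*
$$\lambda(\delta)^{\nu(1-\delta)+\varepsilon}+\mu(\delta)^{\nu(1+\delta)+\varepsilon}\le1.\tag{12}$$

We call $\delta$ the *tilt*. It is updated down the tree by a projected gradient step, an idea borrowed from online learning [Zin03]. This lets the single inequality (12) control both the length and the errors of a block.

*Proof of Lemma 2.3.* We may assume $\varepsilon<1$. Constants $C$ below depend only on $\varepsilon$.

**Step 1. Build the tree.** Put $\eta:=\varepsilon/\log(1/\mu_0)$. Each node $v$ carries a triple $(W_v,\delta_v,Y_v)$, and the root carries $(W,0,1)$.

If $W_v<1/\mu_0$, then $v$ is a leaf. Its schedule consists of $\lceil W_v-1\rceil$ equal steps with sum $W_v-1$. Otherwise, let $(\lambda_v,\mu_v)$ be the split at tilt $\delta_v$, and give $v$ the children
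$$\begin{aligned}v_L&:\ \bigl(\lambda_vW_v,\ \min\{1,\delta_v+\eta\log(1/\lambda_v)\},\ Y_v\bigr),\\ v_R&:\ \bigl(\mu_vW_v,\ \max\{0,\delta_v-\eta\log(1/\mu_v)\},\ \mu_vY_v\bigr).\end{aligned}$$
The schedule of $v$ is that of $v_L$, then the step $1+\lambda_v\mu_vW_v$, then that of $v_R$.

Since $\mu_0\le\mu_v\le\lambda_v\le1-\mu_0$, all weights are at least $1$ and the depth is at most $C(1+\log W)$. By Lemma 4.1, the schedule of every node $v$ is primitive with weight $W_v$. Let $B(W)$ be the schedule of the root.

**Step 2. Compare two potentials.** Define
$$\Phi_v:=W_v^{\nu+2\varepsilon}\exp\frac{\nu\delta_v^2}{2\eta},\qquad\Theta_v:=W_v^{2\varepsilon}Y_v^{2\nu}\exp\frac{\nu(1-\delta_v)^2}{2\eta}.$$
Projection onto $[0,1]$ does not increase the distance to $0$ or to $1$. Also $\nu\eta\alpha^2/2\le\varepsilon\alpha$ for $0\le\alpha\le\log(1/\mu_0)$. Expanding the squares therefore gives
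$$\max\left\{\frac{\Phi_{v_L}}{\Phi_v},\frac{\Theta_{v_L}}{\Theta_v}\right\}\le\lambda_v^{\nu(1-\delta_v)+\varepsilon},\qquad\max\left\{\frac{\Phi_{v_R}}{\Phi_v},\frac{\Theta_{v_R}}{\Theta_v}\right\}\le\mu_v^{\nu(1+\delta_v)+\varepsilon}.$$
By (12), the sum of either potential over two children is at most its value at the parent. Every leaf has $\Phi\ge1$, and the sum of $\Theta$ over each level of the tree is at most $CW^{2\varepsilon}$. Consequently,
$$\#\{\text{leaves below }v\}\le CW_v^{\nu+2\varepsilon},\qquad\sum_vW_v^{2\varepsilon}Y_v^{2\nu}\le CW^{3\varepsilon}.\tag{13}$$

**Step 3. Bound the error at every iterate.** Run $B(W)$ as in the statement. Let $1+b_v$ be the step immediately preceding the schedule of $v$. Let $x_v$ be the point from which that step is taken, and put $D_v:=b_v\|g_v\|$. A left child has the same $b_v$ and $x_v$ as its parent.

Every internal node satisfies $b_v\ge\lambda_vW_v$, by the following induction.

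- At the root, this is the assumption $b\ge W/\rho$.
- If $v$ is the left child of $u$, then $b_v=b_u\ge\lambda_uW_u=W_v$.
- If $v$ is the right child of $u$, then $b_v=\lambda_uW_v\ge\lambda_vW_v$, because $\delta_v\le\delta_u$.

Both parts of Lemma 4.1(c) thus apply to the schedule of $v_L$, which ends at $x_{v_R}$. Using $\lambda_v\ge1/\rho$, we obtain
$$D_{v_R}\le\mu_vD_v,\qquad2\phi_{v_R}\le2\phi_v+\rho D_v^2/W_v .$$
In particular, $D_v\le Y_v\,b\|g\|$ at every node.

Each iterate of the block belongs to exactly one leaf $l$, where we count the starting point of a leaf among its iterates. Every prefix of a leaf's schedule is primitive, so Lemma 4.1(c) bounds $2f$ at these iterates by $2\phi_l+D_l^2$. Hence (5) holds for them with $e_j$ equal to
$$e(l):=Y_l^2+\rho\sum_{v\text{ a proper ancestor of }l}\frac{Y_v^2}{W_v}.$$

**Step 4. Sum over the leaves.** Subadditivity of $t\mapsto t^\nu$ and (13) give
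$$\sum_le(l)^\nu\le\sum_lY_l^{2\nu}+C\sum_vY_v^{2\nu}W_v^{-\nu}W_v^{\nu+2\varepsilon}\le CW^{3\varepsilon}.$$
Each leaf contains at most $1+1/\mu_0$ iterates. Both required estimates follow after replacing $\varepsilon$ by $\varepsilon/3$. ∎

### 4.3 The infinite schedule

*Proof of Proposition 2.4.* Take $\varepsilon$ small and set
$$\tau:=\frac\kappa\beta-\frac{2\varepsilon}{1-\nu}\in(0,1).$$
Begin with the empty schedule. Whenever the current schedule has weight $V$, append $B(V^{1-\tau})$ using Lemma 4.1(b). We call $V$ the *level* of this block.

Because $V\ge V^{1-\tau}$, the split of this join has $\lambda\ge1/\rho$. Its step $1+b$ has $b=\lambda V^{1-\tau}$, so (5) applies. Before that step, (4) with $x'=x^\star$ gives $2V\phi+V^2\|g\|^2\le\|x_0-x^\star\|^2$. If horizon $n$ is the $j$th iterate of the block, it follows that
$$R_n\le V^{-1}+u_n,\qquad u_n:=V^{-2\tau}e_j .$$

For $S\ge1$, at most $2S^\tau$ blocks have level in $[S,2S)$. Each of them has $O(S^{(1-\tau)\nu+\varepsilon})$ iterates. Summing over dyadic $S$ and using $(1-\nu)\kappa=1-\nu\beta$, we find
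$$n=O\bigl(V^{\nu+\tau(1-\nu)+\varepsilon}\bigr)=O\bigl(V^{1/\beta-\varepsilon}\bigr).$$
Thus $V\ge2n^\beta$ for large $n$. Since $e_j=O(V^{p\varepsilon})$, we obtain $u_n=O(n^{-2\kappa+O(\varepsilon)})$. Finally, since $2\nu>1$,
$$\sum_{n>N}u_n^\nu=O\Bigl(\sum_{i\ge0}(2^iN^\beta)^{\tau(1-2\nu)+\varepsilon}\Bigr)=O\bigl(N^{\kappa(1-2\nu)+O(\varepsilon)}\bigr).$$
Rescaling $\varepsilon$ completes the proof. ∎

## 5 Concluding Remarks

For nonnegative schedules, Theorem 1.1 determines, at the level of exponents, how often each error level must be exceeded once the anytime rate is beaten. Three questions remain.

First, with negative stepsizes we determine the optimal exponents of the means and the jump at $p_{\rm any}$. Away from the barrier, our bound $\operatorname{ex}_\beta(h)\ge\beta/2$ does not match the construction. A version of Fact 2.1 for the running-maximum schedule of Appendix B would close this gap.

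Second, our constructions lose $\varepsilon$ in the exponent, with constants that grow rapidly as $\varepsilon\downarrow0$. We do not know whether $\overline R_r(N)=O(N^{-\beta_r})$ is attainable.

Third, the hard function in the definition of $R_n$ may depend on $n$, as in the earlier anytime bounds. Our upper bounds apply to every fixed objective, but our lower bounds do not assert that one objective is slow at all the counted horizons.

## AI Disclosure

This paper was written by an AI system. The proofs have not been machine-checked. The only numerical inputs to the proofs are the elementary evaluations in Appendix A.

## Appendix A. Scalar Inequalities for Splits

The splits with $\lambda\ge\mu$ are parametrized by
$$\lambda=e^{-s+t},\qquad\mu=e^{-s-t},\qquad\sinh s=\cosh t,\qquad t\ge0 .$$
Here $s(0)=\log\rho$ and $s'(t)=\sinh t/\sqrt{2+\sinh^2t}<1$. In particular, $\lambda$ increases with $t$.

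**Lemma A.1.** *Every $P>p$ is compatible with some $c>1$. The pair $(c,P)=(2,2)$ is also compatible.*

*Proof.* For a split, $\lambda^\nu+\mu^\nu=2e^{-\nu s}\cosh\nu t$. Its logarithmic derivative is $\nu(\tanh\nu t-s')$, which has the sign of $\sqrt2\sinh\nu t-\sinh t$. The ratio $\sinh t/\sinh\nu t$ increases from $p<\sqrt2$ to infinity. So $\lambda^\nu+\mu^\nu$ first increases and then decreases. It equals $1$ at $t=0$ and tends to $1$ as $t\to\infty$. Hence $\lambda^\nu+\mu^\nu\ge1$ for every split.

Suppose that $P>p$ is compatible with no $c>1$. Take $c_j\downarrow1$ with $c_j\le2$, and counterexamples with $\mu_j\le\lambda_j$. Then $\mu_j^{1/P}<1-\lambda_j\le3\mu_j$, so $\mu_j$ stays away from zero. A limit point is therefore a split satisfying
$$1\ge\lambda^{1/P}+\mu^{1/P}>\lambda^\nu+\mu^\nu\ge1,$$
which is impossible.

Finally, $(\sqrt\lambda+\sqrt\mu)^2\ge\lambda+\mu+2\lambda\mu$ for $\lambda,\mu\le1$. This proves that $(2,2)$ is compatible. ∎

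*Proof of Lemma 4.2.* We use $\nu=0.78643\ldots$ and treat three ranges.

For $0\le\delta\le0.1$, take $t=2\delta$. The formula for $s'$ gives $s-\log\rho\ge t^2/3$ and $s<0.9$ in this range. Since $\log\cosh u\le u^2/2$,
$$\begin{aligned}\log\bigl(\lambda^{\nu(1-\delta)}+\mu^{\nu(1+\delta)}\bigr)&=-\nu(s-\log\rho+\delta t)+\log\cosh\bigl(\nu(t+\delta s)\bigr)\\&\le\nu t^2\left(-\tfrac56+\tfrac\nu2(1.45)^2\right)\le0 .\end{aligned}$$
Here $\lambda\le e^{0.2}/\rho<3/5$.

For $0.1<\delta\le0.3$, take $(\lambda,\mu)=(3/5,1/4)$. The function $\lambda^{\nu(1-\delta)}+\mu^{\nu(1+\delta)}$ is convex in $\delta$. It is below $0.697+0.302<1$ at $\delta=0.1$, and below $0.755+0.243<1$ at $\delta=0.3$.

For $0.3<\delta\le1$, take the split with $\mu=\mu_0:=\min\{1/4,\varepsilon^{50}\}$. Then $\nu(1+\delta)>1.02$ and $\lambda\le1-\mu_0$. The left side of (12) is at most $1-\varepsilon\mu_0+\mu_0^{1.02}\le1$.

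The resulting function $\lambda$ is nondecreasing across the three ranges. ∎

## Appendix B. Lower Bounds with Negative Stepsizes

In this appendix, $R_n$ refers to a real schedule $\tilde h$. Following [YL26a, Appendix D], put $\Sigma_k:=\tilde h_{1:k}$ and define a nonnegative schedule $h$ by
$$h_{1:k}=\max_{0\le j\le k}\Sigma_j .$$
If $h_k>0$, then $\Sigma_k=h_{1:k}$ and $\tilde h_k\ge h_k$. The sums $S_i$ are computed from $h$.

The next lemma combines this device with the chain of [JCY26], decoupled as in [YL26b].

**Lemma B.1.** *For any $q\ge0$ checkpoints with $h_{t_i}>1$,*
$$R_n\ge\frac1{1+2S_{q+1}}\prod_{i=1}^q\left(\frac{h_{t_i}-1}{2(1+S_i)}\right)^2 .$$

*Proof.* Set $D_1=1$ and $c_1=0$. For $i\le q$, define
$$\sigma_i=\frac{D_i}{2(1+S_i)},\qquad c_{i+1}=\frac{D_i}2,\qquad D_{i+1}=\sigma_i(h_{t_i}-1).$$
Put $\sigma_{q+1}=D_{q+1}/(1+2S_{q+1})$. On $\mathbb R^{q+1}$, consider the convex function
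$$F(z)=\sum_{i=1}^{q+1}\sigma_i\Bigl[z^{(i)}-c_i-\min\{z^{(i+1)},c_{i+1}\}\Bigr]_+,$$
where the minimum is omitted for $i=q+1$. Its Moreau envelope $f$ is convex and $1$-smooth, with minimum $f(0)=0$. We have $\nabla f(x)=g$ exactly when $g\in\partial F(x-g)$, and then $f(x)=F(x-g)+\frac12\|g\|^2$.

Start at $x_0=(1,0,\dots,0)$. For $t_{i-1}\le k<t_i$, put $u=\Sigma_k-\Sigma_{t_{i-1}}$, so that $u\le S_i$. We claim that the coordinates of $x_k$ and of $\nabla f(x_k)$, from the $i$th onward, are respectively
$$(c_i+D_i-\sigma_iu,\ \sigma_iu,\ 0,\dots,0)\qquad\text{and}\qquad(\sigma_i,\ -\sigma_i,\ 0,\dots,0).$$
Only the first entries are present when $i=q+1$.

Assume the formula for $x_k$, and define these coordinates of $z$ as the difference of the two displayed vectors. Then $z^{(i)}\ge c_i$, and $z^{(i+1)}\le c_{i+1}$ if $i\le q$. The $i$th bracket is nonnegative and all later brackets are nonpositive. So the displayed gradient is a subgradient of the sum of the terms with index at least $i$.

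If $i>1$, replace the minimum in term $i-1$ by $c_i$. This gives a convex minorant of the first $i-1$ terms that is exact at $z$ and involves only the first $i-1$ coordinates. Choose those coordinates of $z$ by applying its proximal map to those of $x_k$. Then $x_k-z\in\partial F(z)$, which proves the gradient formula.

The formula for the iterates now follows by induction. At $k=t_i$, coordinate $i+1$ equals $\sigma_i(S_i+h_{t_i})=c_{i+1}+D_{i+1}$, as the next gap requires. At $k=n$, the last bracket is at least $\sigma_{q+1}S_{q+1}$. Therefore
$$2f(x_n)\ge\sigma_{q+1}^2(1+2S_{q+1})=\frac{D_{q+1}^2}{1+2S_{q+1}},$$
which is the claimed bound. ∎

Lemma B.1 gives (1), and it gives (2) with $c=a=2$. Since $(2,2)$ is compatible, Lemma 2.2 holds for real schedules with $P=2$, with its right-hand side computed from $h$.

**Fact B.2** ([JH26, Theorem 2.2]). *There is an absolute constant $C$ with the following property. Let $K>1$ and $\tilde h\in\mathbb R^n$. Suppose that the supremum of $\|x_n-x^\star\|^2/\|x_0-x^\star\|^2$ over all $1$-smooth, $1/K$-strongly convex instances is less than $1$. Then $\#\{t\le n:\tilde h_t\ge A\}\le CnA^{-\nu}$ for $0<A\le K$.*

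By strong convexity, the hypothesis holds whenever $KR_n<1$. Hence, if $N$ is large and some $n\in[2N,4N]$ has $R_n\le N^{-\beta}$, then
$$\#\{t\le2N:h_t\ge A\}\le4CNA^{-\nu}\qquad(0<A\le N^\beta/2).\tag{14}$$

**Completing the proof of Theorem 1.2.** We may assume that $R_n\le n^{-\beta}$ infinitely often. Follow Section 3.3 with $\gamma=\beta$. Step 1 is unchanged. In place of Step 2, apply (14) at the threshold $N^\beta/(3q\Lambda)$, which gives $q\le N^{\kappa+o(1)}$. Run Step 3 with $P=2$. Then $\ell_*=N^{\beta/2-o(1)}/q\to\infty$, because $2\kappa<\beta$. The number of slow horizons is at least $q\ell_*/4=N^{\beta/2-o(1)}$. ∎

**Completing the proof of Theorem 1.3.** Put $\beta=\beta_r$. We may assume that $\overline R_r(N)\le N^{-\beta}/4$ for all large $N$, since otherwise the claim holds with any $c_r\le1/4$. Every large window $(N,2N]$ then contains a horizon with $R_n\le n^{-\beta}$. Thus (14) holds for all large $N$, and (7) holds for infinitely many $N$. Fix a large $N$ satisfying both.

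Integrating (14) shows that the steps $h_t<A$ with $t\le2N$ have sum $O(NA^{1-\nu})$. Take $A=c'N^{\beta-\kappa}$ for a small absolute constant $c'>0$. Since $(1-\nu)(\beta-\kappa)=\beta-1$, this sum is at most $N^\beta/12\le S/4$.

The remaining steps in $(N,2N]$ therefore have sum at least $S/4$. By (14), their number is $q=O(NA^{-\nu})=O(N^\kappa)$. For each of them, Lemma B.1 with the single checkpoint $t=n$ gives $R_t\ge(h_t/(4S))^2$. Since $2r>1$, convexity and (6) yield
$$\sum_{N<t\le2N}R_t^r\ge q\,(16q)^{-2r}=\Omega\bigl(N^{\kappa(1-2r)}\bigr)=\Omega\bigl(N^{1-r\beta}\bigr),$$
with constants depending only on $r$. Dividing by $N$ and taking $r$th roots proves the lower bound. ∎
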